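# High Probability Descent and Convergence Bounds for Non-smooth Stochastic Gradient Descent on Definable Objectives

Claude

*Autonomous unpublished manuscript*

**Abstract.** The standard convergence rates for non-convex stochastic gradient descent assume strong smoothness or weak convexity. The training loss of a ReLU network has neither property, but it is definable in an o-minimal structure. This paper shows that definability can replace smoothness. For a Lipschitz definable objective and norm sub-Weibull noise, we prove that unmodified stochastic gradient descent has the high probability rate $\log(1/\delta)^{2\theta}\,T^{-1/2+o(1)}$ in squared Goldstein stationarity. The exponent is that of the smooth case, whatever the dimension and the singularities of the objective. We also give a post-processing method that uses no additional samples and returns an $(r,\epsilon)$-stationary iterate after $r^{-1}\epsilon^{-3-o(1)}$ steps, up to logarithms. No constant step-size improves either exponent. The main step is a deterministic descent inequality for perturbed definable gradient flows. It implies that, with step-size $\eta$, the objective rises by at most $\eta\, n^{o(1)}$ in $n$ steps.

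## 1 Introduction

Neural networks are trained by running stochastic gradient descent (SGD), or a close relative, on the output of backpropagation. For networks with ReLU activations or max-pooling, the objective is neither convex nor differentiable. The kinks cannot be ignored, since the iterates may cross one at every step. A convergence theory for such networks has to work without smoothness.

For smooth objectives the rates are well understood. Ghadimi and Lan (2013) prove an $O(1/\sqrt T)$ rate in mean for the squared gradient norm. Li and Orabona (2020) prove a high probability version for norm sub-Gaussian noise. Madden, Dall'Anese, and Becker (2024), whose work is our starting point, allow norm sub-Weibull noise with tail parameter $\theta$. For smooth Lipschitz objectives and step-size $c/\sqrt{t+1}$, they obtain the rate $\log(1/\delta)^{2\theta}/\sqrt T$, up to logarithms of $T$. They also select a single iterate, using a validation sample whose size grows like $1/\delta$. They ask how much further the assumptions can be weakened without losing a high probability rate.

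Without smoothness there are two main lines of work. The first changes the algorithm. Zhang et al. (2020) give a randomized method for finding $(r,\epsilon)$-stationary points in the sense of Goldstein (1977). These are points for which a convex combination of subgradients taken within distance $r$ has norm at most $\epsilon$. Cutkosky et al. (2023) use online learning and random scaling to attain the optimal dimension-free complexity $r^{-1}\epsilon^{-3}$, and Kornowski (2026) extends the lower bound to exact gradients.

The second line keeps SGD and restricts the objective. Davis and Drusvyatskiy (2019) prove rates under weak convexity, which excludes ReLU networks. Davis et al. (2020) and Bolte and Pauwels (2021) cover these networks by assuming that the objective is definable. They use the differential inclusion method (Benaïm et al., 2005), which assumes bounded iterates and gives no rate. Quantitative results are recent, and concern the noiseless method in polynomially bounded structures. Lai and Song (2025) bound the diameter of the iterates. Chzhen and Schechtman (2026) prove rates for Riemannian gradients on nearby strata, with an exponent that depends on the stratification. So we ask: **Does SGD keep its smooth convergence rate on every definable objective?**

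It does, up to an arbitrarily small loss in the exponent. **For a Lipschitz definable objective, norm sub-Weibull noise, and any $a>0$, we prove an $O(\log(1/\delta)^{2\theta}\,T^{a-1/2})$ high probability rate for a weighted average of the squared Goldstein stationarity of the iterates.** This is Theorem 7. It holds in every o-minimal structure and allows unbounded iterates.

A Goldstein subdifferential cannot be estimated by sampling at one point, so validation does not identify a good iterate. The trajectory itself does. **We prove that the start of the block of steps in which SGD moves least is $(r,\epsilon)$-stationary after $r^{-1}\epsilon^{-3-a}$ steps, up to logarithms, and that constant step-size SGD needs $r^{-1}\epsilon^{-3}$ steps on a fixed semialgebraic family in dimension four.** These are Theorems 9 and 10. Thus plain SGD has the same exponents as the optimal methods designed for this problem.

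Both upper bounds come from a substitute for the descent lemma. **We prove that $n$ steps of size $\eta$ satisfy**
$$f(x_n)+\frac{\|x_n-x_0\|^2}{2\eta n}\le f(x_0)+C\sigma^2\eta\,n^a ,$$
where $\sigma$ bounds the subgradients and the noise, up to logarithms. Lipschitz continuity alone gives this only for $a=1$. The underlying statement, Theorem 3, is deterministic and uniform over definable families. It also yields almost sure convergence for every polynomially decaying step-size (Corollary 8).

The proof rescales a worst time window, as in blow-up proofs of regularity (Simon, 1997). It then tests the dynamics against Hölder vector fields, using the dyadic form of the argument of Young (1936). These fields play the role of the Lipschitz fields of Mostowski (1985), whose stratifications underlie the two quantitative results above. Lipschitz stratifications need not exist when the exponential function is definable (see Nguyen and Valette, 2016). We construct our fields from the selection theorem of Fefferman and Shvartsman (2018) instead.

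**Applicability of assumptions.** Section 7 verifies what we need for networks of any depth trained with weight decay on a finite data set. The main limitation is that $C$ comes from a compactness argument and is not explicit. It depends on the architecture, the loss, and the number of samples, but not on the values of the data or the initialization. Some dependence on the complexity of the objective is unavoidable (Remark 6; see also Jordan et al., 2023). Our results therefore determine exponents and do not give practical iteration counts.

**Organization.** Section 2 collects definitions and the published results we use. Section 3 proves the descent inequality and Section 4 the convergence rate. Section 5 treats post-processing, Section 6 the lower bound, and Section 7 neural networks. Appendix B covers projections and momentum.

**Notation.** Norms are Euclidean and $|I|$ is the length of an interval $I$. A step function is constant on each of finitely many intervals, which may be single points. The constant $C$ may change from line to line.

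## 2 Preliminaries

### 2.1 Optimization

Let $f:\mathbb R^d\to\mathbb R$ be locally Lipschitz, and let $D$ be a locally bounded map from $\mathbb R^d$ to non-empty subsets of $\mathbb R^d$. Following Bolte and Pauwels (2021), we call $(f,D)$ a *conservative pair* if every absolutely continuous curve $x(\cdot)$ satisfies, for almost all $s$,
$$(f\circ x)'(s)=\langle v,x'(s)\rangle\qquad\forall v\in D(x(s)).$$
If $\|v\|\le\rho$ for all $x$ and all $v\in D(x)$, then $f$ is $\rho$-Lipschitz. We study the iteration
$$x_{t+1}=x_t-\eta_tg_t,\qquad g_t=v_t-e_t,\qquad v_t\in D(x_t),$$
where $e_t$ is the noise. The point $x_0$ and the step-sizes $\eta_t>0$ are deterministic.

Let $D_r(x)$ be the convex hull of $\bigcup_{\|y-x\|\le r}D(y)$. The point $x$ is *$(r,\epsilon)$-stationary* if $\operatorname{dist}(0,D_r(x))\le\epsilon$. This is Goldstein's notion when $D$ is the Clarke subdifferential $\partial f$. To express it by one number, define for $\tau>0$
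$$G_\tau(x)=\inf\{\epsilon>0\mid x\text{ is }(\tau\epsilon,\epsilon)\text{-stationary}\}.$$
If $f$ is $L$-smooth and $D=\{\nabla f\}$, then $G_\tau\le\|\nabla f\|\le(1+L\tau)G_\tau$.

### 2.2 Definable Sets

We fix an o-minimal structure on the real field. This is a class of sets, called *definable*, that contains the semialgebraic sets and is closed under Boolean operations, products, and projections, and whose members in $\mathbb R$ are finite unions of points and intervals. A map is definable if its graph is. A family $(S_\beta)$ indexed by vectors is definable if $\{(\beta,z)\mid z\in S_\beta\}$ is. If $f$ is definable and locally Lipschitz, then $(f,\partial f)$ is a definable conservative pair (Davis et al., 2020, Thm. 5.8).

We use the following facts. The first three are in van den Dries (1998) and van den Dries and Miller (1996).

- **(O1)** A definable set is a finite disjoint union of $C^2$ cells. A $k$-dimensional cell is the image of an open subset of $\mathbb R^k$ under a definable $C^2$ chart whose inverse is a coordinate projection. A cell in $\mathbb R^{d+1}$ is either a graph over a cell in $\mathbb R^d$, or a band, which meets vertical lines in open intervals. For non-empty definable $S$, $\dim(\overline S\setminus S)<\dim S$. A definable subset of $\mathbb R^k$ is null if and only if its dimension is less than $k$. A definable map on a subset of $\mathbb R^k$ is $C^1$ on an open set of full measure in its domain.
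- **(O2)** An element can be chosen from each non-empty member of a definable family, definably in the parameter.
- **(O3)** For a definable family of functions $\mathbb R\to\mathbb R$, there is an $N$ with the following property. After at most $N$ points are removed, each member is, on each remaining interval, $C^1$, monotone, and either identically zero or nowhere zero.
- **(O4)** Fix a non-principal ultrafilter on $\mathbb N$, and say that a property holds *for most $n$* if it holds on a set in the ultrafilter. If the sets $S_n$ belong to one definable family, then $\{z\mid z\in S_n\text{ for most }n\}$ is definable. This is the theorem of Marker and Steinhorn (1994) that all types over the reals are definable.

We call a set $\Lambda\subset\mathbb R^d\times\mathbb R\times\mathbb R^d$ *conservative* if every definable $C^1$ curve $(x,p,v)$ from an open interval to $\Lambda$ satisfies
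$$p'=\langle v,x'\rangle. \tag{1}$$
A conservative pair gives the conservative set $\{(x,f(x),v)\mid v\in D(x)\}$, since (1) holds almost everywhere and both sides are continuous.

We also need a result that does not involve definability.

**Lemma 1** (Fefferman and Shvartsman, 2018, Thm. 1.2). *Let $F$ assign a non-empty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If the restriction of $F$ to every set of at most $2^d$ points has a $1$-Lipschitz selection, then $F$ has a $C_d$-Lipschitz selection, where $C_d$ depends only on $d$.*

### 2.3 Sub-Weibull Random Variables

A random variable $X$ is $K$-sub-Weibull($\theta$) if $\mathbb E\exp((|X|/K)^{1/\theta})\le2$. The case $\theta=1/2$ is sub-Gaussian, and $K=0$ means $X=0$. The noise enters our proofs only through the next lemma, proved in Appendix A.

**Lemma 2.** *Assume that, given the past, $e_t$ is centered and $\|e_t\|$ is $K$-sub-Weibull($\theta$) with $\theta\ge1/2$. Let $\delta\in(0,1)$. Then, w.p. $\ge1-\delta$, for all $0\le m<n$,*
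$$\Big\|\sum_{t=m}^{n-1}\eta_te_t\Big\|\le CK\log\Big(\frac{n+2}{\delta}\Big)^{\theta}\Big(\sum_{t=m}^{n-1}\eta_t^2\Big)^{1/2},$$
*where $C$ depends only on $d$ and $\theta$.*

## 3 Descent Inequality

This section proves the deterministic result behind our bounds. Here $s$ and $t$ are real times, $p$ stands for the objective value, and $e(s,t)$ is the accumulated error of the gradient flow.

**Theorem 3.** *Fix $a\in(0,1)$ and a definable family of conservative sets. There is a constant $C$ with the following property. Let $\Lambda$ belong to the family, let $\sigma,\eta>0$, and let $(x,p,v)$ be a step function from a compact interval to $\Lambda$. For $s\le t$, write*
$$h=\max\{t-s,\eta\},\qquad e(s,t)=x(t)-x(s)+\int_s^tv .$$
*Assume that, for all $s\le t$,*
$$\|v(s)\|\le\sigma,\qquad\|e(s,t)\|^2\le\sigma^2\eta^{1-a}h^{1+a},\qquad p(t)-p(s)\le\sigma^2\eta\ \text{ if }t-s\le\eta. \tag{2}$$
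*Then, for all $s\le t$,*
$$p(t)-p(s)+\frac{\|x(t)-x(s)\|^2}{2h}\le C\sigma^2\eta^{1-a}h^a. \tag{3}$$

**Proof.** Suppose that no constant works. We rescale a sequence of counterexamples so that the error vanishes in the limit while the violation of (3) survives. We then show that the limit path dissipates energy like a gradient flow, which is a contradiction.

Fix a rational $\gamma\in(0,1)$ so close to $1$ that
$$q=\frac{1+\gamma}2\quad\text{satisfies}\quad\kappa=q(1+a)-1>0.$$

**Rescaling.** Write $A=\sigma^2\eta^{1-a}$. Let $R$ be the supremum over $s\le t$ of the ratio of the left side of (3) to $Ah^a$. It is finite because the path takes finitely many values. For each $n$, take an instance with $R\ge n$ and times $s_0\le t_0$ at which the ratio is at least $R/2$. Let $h_0$ be the corresponding value of $h$.

If $h\le m\eta$ for an integer $m$, then (2) gives $p(t)-p(s)\le m\sigma^2\eta$ and $\|x(t)-x(s)\|\le2\sigma h$, so the ratio is at most $3m$. Hence $\eta_n=\eta/h_0\to0$, and we may assume $h_0=t_0-s_0>\eta$. Set
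$$E=\max\{RAh_0^a,\ \|x(t_0)-x(s_0)\|^2/h_0\},$$
and define, for $t\in[0,1]$,
$$x_n(t)=\frac{x(s_0+h_0t)-x(s_0)}{\sqrt{Eh_0}},\quad p_n(t)=\frac{p(s_0+h_0t)-p(s_0)}{E},\quad v_n(t)=\sqrt{\frac{h_0}{E}}\;v(s_0+h_0t).$$
This path lies in a translated and dilated copy $\Lambda_n$ of $\Lambda$. The dilation preserves (1). So the $\Lambda_n$ are conservative, and they belong to one definable family.

Since $RAh_0^a\le E$, we have, now with $h=\max\{t-s,\eta_n\}$,
$$p_n(t)-p_n(s)+\frac{\|x_n(t)-x_n(s)\|^2}{2h}\le h^a,\qquad\|e_n(s,t)\|^2\le\frac{h^{1+a}}n,\qquad\|v_n\|^2\le\eta_n^{a-1}. \tag{4}$$
The choice of $s_0,t_0$ and $E$ gives
$$\|x_n(1)\|\le1,\qquad p_n(1)+\|x_n(1)\|^2\ge\frac{RAh_0^a}{2E}+\frac{\|x_n(1)\|^2}2\ge\frac12. \tag{5}$$
It follows from (4) and (5) that $-3/2\le p_n\le1$ and $\|x_n\|^2\le5$ on $[0,1]$.

For $I=[s,t]$ with $|I|\ge\eta_n$, define
$$Q_n(I)=p_n(s)-p_n(t)+2|I|^a,\qquad\omega_n(I)=\big(|I|\,Q_n(I)\big)^q.$$
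Let $s'\in I$. Applying (4) on $[s,t]$, $[s,s']$, and $[s',t]$ gives
$$Q_n(I)\ge|I|^a,\qquad|p_n(s')-p_n(s)|\le Q_n(I),\qquad\|x_n(s')-x_n(s)\|^2\le2|I|\,Q_n(I). \tag{6}$$
Now cut $I$ into $m$ equal intervals $I_j$ of length at least $\eta_n$. Telescoping gives $\sum_jQ_n(I_j)\le3m^{1-a}Q_n(I)$. By concavity of the $q$th power,
$$\sum_{j=1}^m\omega_n(I_j)\le3m^{-\kappa}\omega_n(I). \tag{7}$$

**The limit path.** From now on, limits in $n$ are taken along the ultrafilter in (O4). Let $z(t)=(x(t),p(t))$ denote the pointwise limit of $(x_n(t),p_n(t))$, and define $Q$ and $\omega$ from it as above. Then (5) holds for the limit, and (6) and (7) hold on all intervals of positive length.

By (6), $x$ is $1/2$-Hölder and $p(t)-p(s)\le(t-s)^a$ for $s<t$. The second bound forces the bounded function $p$ to have one-sided limits everywhere. So $z$ has at most countably many discontinuities.

Set $b=2x(1)$ and
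$$\varphi(t)=p(t)+\langle b,x(t)\rangle-\frac{\|b\|^2+1}{4}\,t.$$
Then
$$\varphi(t)-\varphi(s)\le(t-s)^a+C\sqrt{t-s}\qquad(s<t). \tag{8}$$
By (5), $\varphi(1)-\varphi(0)\ge1/4$. The rest of the proof shows that $\varphi$ is non-increasing.

**Hölder vector fields.** The vectors $v_n$ may be unbounded in $n$, so we pair them with vector fields for which the inner product is controlled. For $\bar z=(\bar x,\bar p)$ and $\lambda>0$, let
$$\Lambda_n(\bar z,\lambda)=\{(x,p,v)\in\Lambda_n\mid\|x-\bar x\|\le\lambda,\ |p-\bar p|\le\lambda\}.$$

**Lemma 4.** *Let $S\subset\mathbb R^{d+1}$ be a $C^2$ cell of dimension $k\ge1$, and let $(U,W):S\to\mathbb R^d\times\mathbb R$ be a continuous definable tangent vector field. There is a definable $Z\subset S$ with $\dim Z<k$ such that every point of $S\setminus Z$ has a neighborhood $\mathcal N$ in $S$ and a number $\lambda>0$ with the following property. For every $\bar z\in\mathcal N$ there are, for most $n$, points $\bar z_n=(\bar x_n,\bar p_n)\in S$ with $\bar z_n\to\bar z$, and maps $u_n:\Lambda_n(\bar z_n,\lambda)\to\mathbb R^d$, such that*
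$$\|u_n(\zeta)-U(\bar z_n)\|\le\|x-\bar x_n\|^\gamma,\qquad\langle u_n(\zeta),v\rangle\ge W(\bar z_n)-\tfrac14,\qquad\|u_n(\zeta)-u_n(\zeta')\|\le C_d\|x-x'\|^\gamma$$
*for all $\zeta=(x,p,v)$ and $\zeta'=(x',p',v')$ in $\Lambda_n(\bar z_n,\lambda)$.*

**Proof.** Let $z^0=(x^0,p^0):\Omega\to S$ be the chart from (O1), with $\Omega\subset\mathbb R^k$ open. At $z^0(y)$, the field $(U,W)$ is the derivative of $z^0$ in a direction $\xi(y)\in\mathbb R^k$, which is continuous in $y$. Let $N=2^d$ and $0<\lambda\le1/2$.

Call $y$ *blocked* if there are points $(x^i,p^i,v^i)\in\Lambda_n(z^0(y),\lambda)$, $1\le i\le N$, not necessarily distinct, for which the system
$$u^0=U,\qquad\|u^i-u^j\|\le\|x^i-x^j\|^\gamma\ \ (0\le i,j\le N),\qquad\langle u^i,v^i\rangle\ge W-\tfrac14\ \ (1\le i\le N) \tag{9}$$
has no solution. Here $x^0$, $U$, and $W$ are evaluated at $y$. Let $O_n(\lambda)$ be the set of blocked points.

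Suppose $y$ is not blocked. Give $\Lambda_n(z^0(y),\lambda)$ the pseudometric $\|x-x'\|^\gamma$, and apply Lemma 1 to
$$F(x,p,v)=\{u\mid\|u-U\|\le\|x-x^0\|^\gamma,\ \langle u,v\rangle\ge W-\tfrac14\}.$$
This gives a map $u_n$ with the three required properties for $\bar z_n=z^0(y)$.

We claim that, for every compact box $Y\subset\Omega$,
$$\operatorname{vol}(O_n(\lambda)\cap Y)\le C_Y\lambda^{1-\gamma}, \tag{10}$$
with $C_Y$ independent of $n$ and $\lambda$. By (O2), choose the points $(x^i,p^i,v^i)$ that block $y$ definably in $y$, $\lambda$, and the parameter of $\Lambda_n$. Let $\psi$ range over the coordinates of the functions $x^i-x^j$, $0\le i<j\le N$, and over the functions $p^i-p^0$. Extend each $\psi$ by zero outside $O_n(\lambda)$. Then $|\psi|\le2\lambda\le1$, and all these functions belong to one definable family.

By (O1), almost every blocked $y$ has a neighborhood on which the chosen points are defined and $C^1$. At such a $y$, try $u^i=\partial_\xi x^i$. Then $u^0=U$. Moreover, (1) applied along the line through $y$ in direction $\xi(y)$ gives
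$$\langle u^i,v^i\rangle=\partial_\xi p^i=W+\partial_\xi(p^i-p^0).$$
If $|\partial_\xi\psi|\le|\psi|^\gamma/(4\sqrt d)$ held for every $\psi$, these vectors would solve (9). So this fails for some $\psi$. Since $\xi$ is bounded on $Y$, almost every blocked $y\in Y$ satisfies $|\partial_l\psi|>c_Y|\psi|^\gamma$ for some $\psi$ and some coordinate $l$, where $c_Y>0$.

Restrict $\psi$ to a line in direction $l$ and cut the line into a bounded number of intervals by (O3). On an interval where $\psi$ vanishes, the last inequality never holds. On any other interval,
$$\int\frac{|\partial_l\psi|}{|\psi|^\gamma}\le\frac{(2\lambda)^{1-\gamma}}{1-\gamma}.$$
Markov's inequality and Fubini's theorem now give (10).

Finally, let
$$H(\lambda)=\{y\in\Omega\mid\operatorname{dist}(y,\Omega\setminus O_n(\lambda))\to0\}.$$
By (O4), the set of $(y,\lambda,\epsilon)$ for which this distance is less than $\epsilon$ for most $n$ is definable. So $H(\lambda)$ is a definable family. Each point of the open set $\Omega\setminus H(\lambda)$ has a neighborhood that is blocked for most $n$. Hence each compact subset of $\Omega\setminus H(\lambda)$ is blocked for most $n$, and (10) gives $\operatorname{vol}(Y\setminus H(\lambda))\le C_Y\lambda^{1-\gamma}$.

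Boundaries of definable sets are null. Therefore the definable set $\Omega\setminus\bigcup_\lambda\operatorname{int}H(\lambda)$ is null and has dimension less than $k$. Let $Z$ be its image in $S$. For a point outside $Z$, take $\mathcal N=z^0(\operatorname{int}H(\lambda))$ for a suitable $\lambda$. Every point of $\mathcal N$ is a limit of images of unblocked points, as required. ∎

**Integration along the path.** The next lemma shows that a Hölder field can be frozen at the start of an interval.

**Lemma 5.** *Let $I=[s,t]$ with $|I|\ge\eta_n$. Let $u:I\to\mathbb R^d$ be a step function with $\|u(s')-u(t')\|\le C_d\|x_n(s')-x_n(t')\|^\gamma$ for all $s',t'\in I$. Then, with $C$ independent of $n$ and $I$,*
$$\Big|\int_I\langle u,v_n\rangle-\Big\langle u(s),\int_Iv_n\Big\rangle\Big|\le C\omega_n(I).$$

**Proof.** Let $j^*$ be the largest $j$ with $2^{-j}|I|\ge\eta_n$. For $0\le j\le j^*$, cut $I$ into $2^j$ equal intervals $J$ and set $\Sigma_j=\sum_J\langle u(\min J),\int_Jv_n\rangle$. By (4) and (6), each such $J$ satisfies
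$$\Big\|\int_Jv_n\Big\|\le3\big(|J|Q_n(J)\big)^{1/2},\qquad\sup_J\|u-u(\min J)\|\le C\big(|J|Q_n(J)\big)^{\gamma/2}.$$
Splitting an interval into its left half $J$ and right half $J'$ changes the sum by $\langle u(\max J)-u(\min J),\int_{J'}v_n\rangle$. This is at most $C(\omega_n(J)+\omega_n(J'))$ in absolute value. So (7) gives $|\Sigma_j-\Sigma_{j-1}|\le C2^{-\kappa j}\omega_n(I)$.

At level $j^*$ we have $|J|<2\eta_n$, and so
$$\int_J\|v_n\|\le|J|\,\eta_n^{(a-1)/2}\le2\big(|J|Q_n(J)\big)^{1/2}.$$
Hence $|\int_I\langle u,v_n\rangle-\Sigma_{j^*}|\le C\sum_J\omega_n(J)\le C\omega_n(I)$. Adding the geometric series proves the lemma. ∎

**Reduction to one cell.** Let $B$ be the set of times in $(0,1)$ that have no neighborhood on which $\varphi$ is non-increasing. It is closed in $(0,1)$. If $B$ misses an open interval, then $\varphi$ is non-increasing on that interval and, by (8), on its closure. It follows that $B$ has no isolated points, and that $B$ is non-empty because $\varphi(1)>\varphi(0)$. So every open interval that meets $B$ does so in an uncountable set. In particular, the set $B'$ of times in $B$ at which $z$ is continuous is dense in $B$.

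Among all open intervals $J$ meeting $B$ and all definable sets $S^*\supset z(B'\cap J)$, choose a pair for which $k=\dim S^*$ is smallest. Decompose $S^*$ into $C^2$ cells. If $k\ge1$, put a tangent field on each $k$-dimensional cell as follows.

- On a band, take $(U,W)=(0,1)$.
- On a graph, take the unique tangent vector $(U,W)$ such that $\langle U,U'\rangle=W'+\langle b,U'\rangle$ for all tangent vectors $(U',W')$. Thus $U$ is the gradient of $p+\langle b,x\rangle$ along the base of the graph. Choosing $(U',W')=(U,W)$ gives
$$W=\|U\|^2-\langle b,U\rangle\ge-\|b\|^2/4. \tag{11}$$

Form the union of the cells of dimension less than $k$, the sets $\overline S\setminus S$ over all cells $S$, and the sets $Z$ from Lemma 4. This union is definable and has dimension less than $k$. By minimality, there is a $t_*\in B'\cap J$ such that $z(t_*)$ lies outside it. So $z(t_*)$ lies in a $k$-dimensional cell $S$ and in the closure of no other cell.

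Since $z$ is continuous at $t_*$, we can shrink $J$ around $t_*$ so that $z(B'\cap J)$ lies in any given neighborhood of $z(t_*)$ in $S$. We can also make $Q(I)$ as small as we like for all $I\subset J$.

**Local bound.** We claim that, once $J$ is small enough,
$$\varphi(t)-\varphi(s)\le C\omega([s,t])\qquad\text{for all }s<t\text{ in }B'\cap J. \tag{12}$$
If $k=0$, then $z(s)=z(t)$ and the claim is immediate. Otherwise take $\mathcal N$ and $\lambda$ from Lemma 4 at $z(t_*)$. Shrink $J$ so that $z(B'\cap J)\subset\mathcal N$, and so that $Q(I)$ and $\sqrt{2|I|Q(I)}$ are less than $\min\{\lambda/2,1\}$ for all $I\subset J$.

Let $I=[s,t]$ and apply Lemma 4 with $\bar z=z(s)$. By (6), for most $n$ the $n$th path stays in $\Lambda_n(\bar z_n,\lambda)$ throughout $I$. Let $u$ be the composition of $u_n$ with this path. Lemma 5 gives
$$|I|\big(W(\bar z_n)-\tfrac14\big)\le\Big\langle u(s),\int_Iv_n\Big\rangle+C\omega_n(I).$$
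We have $u(s)\to U(z(s))$ by Lemma 4, and $\int_Iv_n\to x(s)-x(t)$ by (4). Therefore
$$\langle U(z(s)),x(t)-x(s)\rangle+|I|\big(W(z(s))-\tfrac14\big)\le C\omega(I). \tag{13}$$

Suppose $S$ is a graph. Its chart variables are coordinates of $x$. So Taylor's theorem near $z(t_*)$ and the definition of $U$ give
$$p(t)-p(s)+\langle b,x(t)-x(s)\rangle\le\langle U(z(s)),x(t)-x(s)\rangle+C\|x(t)-x(s)\|^2.$$
The last term is at most $C\omega(I)$ by (6). Combining this with (11) and (13) proves (12).

Suppose $S$ is a band. Then (13) reads $\frac34|I|\le C(|I|Q(I))^q$, so $Q(I)\ge|I|^{1/q-1}/C$. Since $1/q-1<a<1$, both $|I|^a/Q(I)$ and $|I|/Q(I)$ are small when $J$ is small. Then (6) gives
$$\varphi(t)-\varphi(s)\le-Q(I)+2|I|^a+\|b\|\sqrt{2|I|Q(I)}\le0,$$
which again proves (12).

**Final step.** We extend (12) to every $I=[s,t]\subset J$. If $B$ misses $(s,t)$, then $\varphi(t)\le\varphi(s)$. Otherwise let $s_1<t_1$ be the infimum and supremum of $B\cap(s,t)$. Then $\varphi(s_1)\le\varphi(s)$ and $\varphi(t)\le\varphi(t_1)$. Take $s'<t'$ in $B'\cap(s,t)$ tending to $s_1$ and $t_1$ respectively. We have $Q([s',t'])\le Q(I)+2|I|^a\le3Q(I)$, so (8) and (12) give
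$$\varphi(t)-\varphi(s)\le\varphi(t_1)-\varphi(s_1)\le C\omega(I).$$

Now cut $I$ into $m$ equal pieces and apply this bound to each. By (7), $\varphi(t)-\varphi(s)\le Cm^{-\kappa}\omega(I)$. Letting $m\to\infty$ shows that $\varphi$ is non-increasing on $J$. This contradicts $t_*\in B$ and proves Theorem 3. ∎

**Remark 6.** Definability is needed. The function $f(x)=x-\sin(2\pi x)/\pi$ is $3$-Lipschitz, and gradient descent from $0$ with step-size $1$ has $f(x_n)=n$. Piecewise linear versions with finitely many pieces show that $C$ must grow with the number of pieces. The condition $a>0$ is also needed. The path $x(s)=\sqrt{\lfloor s\rfloor+1}$ in $\Lambda=\{(x,\log x,1/x)\mid x>0\}$ satisfies (2) with $a=0$, $\eta=1$, and $\sigma=4$, but $p$ is unbounded.

## 4 Non-smooth Convergence

In this section and the next, we assume the following.

- The pair $(f,D)$ belongs to a fixed definable family of conservative pairs.
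- We have $f(x_0)-\inf f\le\Delta$ with $\Delta>0$, and $\|v\|\le\rho$ for all $x$ and all $v\in D(x)$.
- The noise is as in Lemma 2, and the step-sizes are non-increasing.

Fix $a,\delta\in(0,1)$ and write $\sigma_n=\rho+K\log((n+2)/\delta)^\theta$. The constant $C$ depends only on the family, $a$, and $\theta$.

**Theorem 7.** *The following hold simultaneously w.p. $\ge1-\delta$. For all $m<n$,*
$$f(x_n)+\frac{\|x_n-x_m\|^2}{2\sum_{t=m}^{n-1}\eta_t}\le f(x_m)+C\sigma_n^2\,\eta_m(n-m)^a. \tag{14}$$
*For all $\tau\ge\eta_0$ and all $T<n$ with $\sum_{t=T}^{n-1}\eta_t\ge\tau$,*
$$\sum_{t=0}^{T-1}\eta_tG_\tau(x_t)^2\le4\Delta+C\sigma_n^2\tau^a\Big(\eta_0^{1-a}+\frac1\tau\sum_{t=0}^{T-1}\eta_t^{2-a}\Big). \tag{15}$$
*In particular, if $\eta_t=c/\sqrt{t+1}$, then for all $T\ge1$,*
$$\frac1{\sqrt T}\sum_{t=0}^{T-1}\frac{G_c(x_t)^2}{\sqrt{t+1}}\le\frac{4\Delta}{c\sqrt T}+\frac{C\big(\rho^2+K^2\log(e/\delta)^{2\theta}\big)}{T^{1/2-a}}. \tag{16}$$

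**Proof.** We work on the event of Lemma 2. We first apply Theorem 3 to the iterates, then bound the stationarity in one time window, and finally integrate over windows.

**Descent bound.** Let $s_t=\eta_0+\dots+\eta_{t-1}$. For $s\in[s_t,s_{t+1})$, set $(x(s),p(s),v(s))=(x_t,f(x_t),v_t)$. Fix $m<n$, let $s_m\le s\le s'\le s_n$, and put $h=\max\{s'-s,\eta_m\}$. If $s\in[s_i,s_{i+1})$ and $s'\in[s_j,s_{j+1})$, then
$$e(s,s')=\sum_{t=i}^{j-1}\eta_te_t+(s'-s_j)v_j-(s-s_i)v_i .$$
Also $\sum_{t=i}^{j-1}\eta_t^2\le\eta_m(s_j-s_i)\le2\eta_mh$. Hence
$$\|e(s,s')\|\le C\sigma_n\sqrt{\eta_mh}. \tag{17}$$
If $s'-s\le\eta_m$, this gives $\|x(s')-x(s)\|\le C\sigma_n\eta_m$, and so $p(s')-p(s)\le C\sigma_n^2\eta_m$ by Lipschitz continuity. Thus (2) holds on $[s_m,s_n]$ with $\eta=\eta_m$ and $\sigma=C\sigma_n$. Theorem 3 gives
$$p(s')-p(s)+\frac{\|x(s')-x(s)\|^2}{2h}\le C\sigma_n^2\eta_m^{1-a}h^a. \tag{18}$$
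Taking $s=s_m$ and $s'=s_n$ proves (14).

**One window.** Let $[s,s+\tau]\subset[s_m,s_n]$ with $\tau\ge\eta_m$. Let $E_m$ be the right side of (18) at $h=\tau$, and let
$$R(s)=\max_{s\le s'\le s+\tau}\|x(s')-x(s)\|.$$
Applying (18) on $[s,s']$ and on $[s',s+\tau]$ gives
$$R(s)^2\le2\tau\big(p(s)-p(s+\tau)+2E_m\big). \tag{19}$$
The average of $v$ over the window belongs to $D_{R(s)}(x(s))$. So, by (17),
$$\operatorname{dist}\big(0,D_{R(s)}(x(s))\big)\le\frac{R(s)}\tau+C\sigma_n\sqrt{\frac{\eta_m}\tau}. \tag{20}$$
The right side of (20) is at least $R(s)/\tau$, so it bounds $G_\tau(x(s))$. Squaring and using (19), we get
$$G_\tau(x(s))^2\le\frac4\tau\big(p(s)-p(s+\tau)\big)+C\sigma_n^2\Big(\frac{\eta_m}\tau\Big)^{1-a}. \tag{21}$$

**Sum of windows.** Use (21) with $m=t$ for $s\in[s_t,s_{t+1})$, and integrate over $[0,s_T)$. By (18),
$$\int_0^{s_T}\big(p(s)-p(s+\tau)\big)\,ds=\int_0^\tau p-\int_{s_T}^{s_T+\tau}p\le\tau(\Delta+E_0).$$
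This proves (15). For (16), take $\tau=c$ and $n=4T$. Then use $\sum_{t<T}(t+1)^{a/2-1}\le CT^{a/2}$ and $\sigma_{4T}^2\le CT^{a/2}(\rho^2+K^2\log(e/\delta)^{2\theta})$. ∎

The error in (14) depends only weakly on the number of steps. Square summability of the step-sizes is therefore unnecessary, even when the iterates are unbounded.

**Corollary 8.** *Let $\eta_t=c(t+1)^{-\alpha}$ with $0<a<\alpha\le1$. Then, w.p. $\ge1-\delta$,*
$$f(x_n)\le f(x_m)+Cc\,\sigma_1^2\,(m+1)^{a-\alpha}\qquad\forall\, m\le n, \tag{22}$$
*where $C$ also depends on $\alpha$. Almost surely, $f(x_t)$ converges and $G_\tau(x_t)\to0$ for every $\tau>0$.*

**Proof.** Cut the range from $m$ to $n$ at the indices $2^j(m+1)-1$. By (14) with exponent $a/2$, the $j$th piece raises $f$ by at most $Cc\,\sigma_1^2(2^j(m+1))^{a-\alpha}$. Summing over $j$ gives (22).

Since $f$ is bounded below, (22) implies that $f(x_t)$ converges. The window $[s_t,s_t+\tau]$ ends by an index $n=O(t)$, so (21) gives $G_\tau(x_t)\to0$. These conclusions hold w.p. $\ge1-\delta$ for every $\delta$, hence almost surely. ∎

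## 5 Post-processing

By (20), a window in which the iterates move little certifies that its first point is nearly stationary. The rule below finds such a window. It makes no oracle calls beyond those of the run and needs $O(d)$ memory. Fang et al. (2019) use a related stopping rule for smooth objectives, and Cutkosky et al. (2023) also certify stationarity by averaging gradients over a block.

**Theorem 9.** *Let $r>0$ and $0<\epsilon\le\rho$. Set*
$$M=\Big\lceil\frac{16\Delta}{r\epsilon}\Big\rceil,\qquad\sigma=\rho+K\log(3M/\delta)^\theta,$$
*and let $N\ge C(\sigma/\epsilon)^{2+a}$ be an integer, with $C$ sufficiently large. Proceed as follows.*

1. *Run $T=MN$ steps of SGD with step-size $\eta=r/(\epsilon N)$.*
2. *For $0\le j<M$, record $R_j=\max_{0\le i\le N}\|x_{jN+i}-x_{jN}\|$.*
3. *Return $x_{jN}$ for an index $j$ that minimizes $R_j$.*

*Then the output is $(r,\epsilon)$-stationary w.p. $\ge1-\delta$. If $r\epsilon\le\Delta$, the smallest admissible $N$ gives*
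$$T=O\Big(\frac{\Delta\sigma^2}{r\epsilon^3}\Big(\frac\sigma\epsilon\Big)^{a}\Big).$$

**Proof.** Let $\tau=N\eta=r/\epsilon$, and define $a'$ by $1-2a'=2/(2+a)$. We use (19) and (20) with exponent $a'$, $m=0$, and $n=T$. Since $\sigma_T^2\le C\sigma^2N^{a'}$,
$$E_0\le C\tau\sigma^2N^{2a'-1},\qquad\frac{\sigma_T^2\eta}\tau\le C\sigma^2N^{2a'-1}.$$
The lower bound on $N$ therefore ensures that $E_0\le r\epsilon/32$ and that the last term of (20) is at most $\epsilon/2$.

We have $R_j=R(j\tau)$. Averaging (19) over the $M$ blocks gives
$$\min_jR_j^2\le2\tau\Big(\frac\Delta M+2E_0\Big)\le\frac{r^2}4.$$
For the returned point, (20) then gives $\operatorname{dist}(0,D_r(x_{jN}))\le r/(2\tau)+\epsilon/2=\epsilon$. ∎

## 6 Lower Bound

The lower bounds cited in the introduction use a dimension that grows with the accuracy, so they do not apply to a fixed definable family. We show directly that the exponents in Theorem 9 are the right ones for constant step-size SGD, even without noise.

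**Theorem 10.** *There are a constant $c>0$ and a semialgebraic family of functions on $\mathbb R^4$ with the following property. Let $\Delta,\rho,r,\epsilon,\eta>0$ with $\epsilon\le c\rho$ and $r\epsilon\le c\Delta$. Then there are a $\rho$-Lipschitz $f$ in the family and a point $x_0$ with $f(x_0)-\inf f\le\Delta$ such that, for $D=\partial f$, no noise, and step-size $\eta$, no iterate $x_t$ with $t<c\Delta\rho^2/(r\epsilon^3)$ is $(r,\epsilon)$-stationary.*

**Proof.** Small steps are slow on a linear function. For larger steps, we use a fast oscillation in one plane to drive the iterates around a circle in another.

**A rotating orbit.** Identify $\mathbb R^4$ with $\mathbb C^2$, with the real inner product. Fix a semialgebraic $C^3$ function $\chi$ that is supported in $[1/2,2]$ and equals $1$ near $1$. For $\alpha\in(0,\pi/4]$ and $y\in\mathbb C$, define
$$\Phi(y)=\chi(|y|)\Big(\frac{1-\sin\alpha}2|y|^2+\frac{\cos\alpha}4\operatorname{Im}y^4\Big),\qquad\Psi(y)=\Big(1+\tan\frac\alpha2\Big)\cos\alpha-\langle\nabla\Phi(y),iy\rangle,$$
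and
$$F(z,w)=\chi(|z|)\big(\Phi(y)+(|z|-1)\Psi(y)\big),\qquad y=w\bar z/|z|.$$
These functions form a semialgebraic family with parameter $(\cos\alpha,\sin\alpha)$. They do not depend on $w$ when $|w|\ge2$. So $F$ and its first two derivatives are bounded by an absolute constant.

When $|z|=1$,
$$\nabla_wF=z\nabla\Phi(y),\qquad\nabla_zF=z\big(\Psi(y)-i\langle\nabla\Phi(y),iy\rangle\big).$$
In particular, $\langle\nabla_zF,(1-i)z\rangle=(1+\tan\frac\alpha2)\cos\alpha>0.7$ for every $w$. By the bound on second derivatives, there is an absolute $c_0\in(0,1/8]$ such that
$$\langle\nabla_zF(z',w),(1-i)z\rangle\ge\tfrac12\qquad\text{if }|z|=1,\ |z'-z|\le c_0,\ w\in\mathbb C. \tag{23}$$
If $|z|=1$ and $y^4=1$, then $\nabla\Phi(y)=(1+ie^{i\alpha})y$ and $\Psi(y)=\cos\alpha\tan\frac\alpha2$. It follows that
$$z-\tan\alpha\,\nabla_zF=e^{i\alpha}z,\qquad w-\nabla_wF=-ie^{i\alpha}w. \tag{24}$$
This update replaces $y$ by $-iy$, so it preserves the conditions $|z|=1$ and $y^4=1$.

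Set $R=r/c_0$ and let $C_0$ be a large absolute constant.

**Medium steps.** Suppose $C_0r\epsilon/\rho^2\le\eta\le R/(4\epsilon)$. Put $A=4\epsilon R$, $b=\sqrt{\eta A}$, and $\tan\alpha=\eta A/R^2\le1$. Take
$$f(z,w)=AF(z/R,w/b),\qquad x_0=(R,b).$$
The Lipschitz constant of $f$ is at most $C(\epsilon+\sqrt{A/\eta})$ and its oscillation is at most $CA$. These are at most $\rho$ and $\Delta$ when $C_0$ is large and $c$ is small.

In the variables $(z/R,w/b)$, gradient descent is exactly (24). So every iterate has $|z|=R$. By (23), every element of $D_r(x_t)$ has norm at least $A/(2\sqrt2R)>\epsilon$, for all $t$.

**Large steps.** Suppose $\eta>R/(4\epsilon)$, so that $2\epsilon\eta>4r$. Let $f$ be a continuous piecewise linear function of one coordinate. Give it slope $-2\epsilon$ on $[-2r,2r]$, slope $2\epsilon$ on $[2\epsilon\eta-2r,2\epsilon\eta+2r]$, and slope $0$ elsewhere. Its oscillation is $8r\epsilon\le\Delta$. From $x_0=0$, the iterates alternate between $0$ and $2\epsilon\eta$, and neither point is $(r,\epsilon)$-stationary.

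**Small steps.** Suppose $\eta<C_0r\epsilon/\rho^2$. Take $f(x)=\max\{\Delta-2\epsilon x,0\}$ in one coordinate and $x_0=0$. If $t<\Delta/(8\epsilon^2\eta)$, then $x_t=2\epsilon\eta t$ and $x_t+r<\Delta/(2\epsilon)$, so $D_r(x_t)=\{-2\epsilon\}$. This covers all $t<\Delta\rho^2/(8C_0r\epsilon^3)$. ∎

## 7 Neural Network Example

Let $f=\frac1n\sum_{i=1}^nF_i$, where $F_i(x)$ is a non-negative loss of a network with weights $x$ on the $i$th sample, plus a weight decay term $\lambda\|x\|^2/2$ with $\lambda>0$. We allow any finite composition of locally Lipschitz definable maps. One o-minimal structure contains the semialgebraic functions, $\exp$, and $\operatorname{erf}$ (Speissegger, 1999). So this covers ReLU, GELU, max-pooling, softmax attention, and the squared and cross-entropy losses.

Multiplying the Clarke Jacobians of the layers gives a definable conservative pair $(F_i,D_i)$, and backpropagation returns an element of $D_i(x)$ (Bolte and Pauwels, 2021). Set $D=\frac1n\sum_iD_i$. As the data and $\lambda$ vary, the pairs $(f,D)$ form one definable family. Let $g_t$ be the average backpropagation output over a fresh uniformly sampled mini-batch of any size. Its conditional mean $v_t$ lies in $D(x_t)$.

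The function $f$ is not globally Lipschitz. However, for $\Delta=f(x_0)>0$, the set $\{f\le f(x_0)+\Delta\}$ is compact, so all the $D_i$ are bounded on it by some $\rho$. On this set $\|e_t\|\le2\rho$, and the noise assumption holds with $\theta=1/2$ and $K=3\rho$. The descent bound keeps the iterates there. A qualitative stability result of this kind is due to Josz and Lai (2024).

**Corollary 11.** *For these networks, Theorem 9 holds whenever $r\epsilon\le\Delta$. The bounds (16) and (22) hold w.p. $\ge1-\delta$ whenever $c\le\Delta/(C\sigma_1^2)$, with $C$ sufficiently large.*

**Proof.** Let $\ell=f(x_0)+\Delta$ and $\tilde f=\min\{f,\ell\}$. Set $\tilde D=D$ on $\{f<\ell\}$ and $\tilde D=\{0\}$ elsewhere. This pair is conservative, because an absolutely continuous function has derivative zero almost everywhere on a level set. Such pairs form a definable family.

Stop SGD at the first $t$ with $f(x_t)\ge\ell$. The stopped process is SGD for $(\tilde f,\tilde D)$ and satisfies the assumptions of Section 4. On the event of Lemma 2, it never reaches level $\ell$. In Theorem 9, this is because each block raises $\tilde f$ by at most $E_0$, and $ME_0\le\Delta/2+r\epsilon/32<\Delta$. For the decaying step-sizes, it follows from (22) with $m=0$. So the stopped and unstopped processes agree on that event. ∎

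## 8 Conclusions

On a definable objective, SGD is a descent method up to an error of almost the order of its step-size, with no smoothness assumption. This gives the smooth convergence exponent, with logarithmic dependence on the failure probability under sub-Weibull noise. It also gives a way to select one iterate without validation samples, at a complexity whose exponents are optimal for constant step-size SGD. Two questions remain open: whether the factor $n^a$ can be replaced by a power of $\log n$, and how $C$ grows with the size of a network.

## Appendix A. Proof of Lemma 2

Assume $K>0$. Fix $m<n$, let $\xi_t$ be one coordinate of $e_t$, and set $\ell=\log(8dn^3/\delta)$. Define
$$\tilde\xi_t=\xi_t\,\mathbb I\{|\xi_t|\le K(2\ell)^\theta\}.$$
By Markov's inequality, $\tilde\xi_t\ne\xi_t$ with conditional probability at most $2e^{-2\ell}$. So, w.p. $\ge1-2e^{-\ell}$, the two agree for all $t<n$.

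Since $\xi_t$ is centered and its conditional second moment is at most $CK^2$, the Cauchy–Schwarz inequality bounds the conditional mean $\mu_t$ of $\tilde\xi_t$ by $CKe^{-\ell}$ in absolute value. Hence $\sum\eta_t|\mu_t|\le CK(\sum\eta_t^2)^{1/2}$, where the sums run over $m\le t<n$.

Let $K'=K(2\ell)^{\theta-1/2}$. Then $(\tilde\xi_t/K')^2\le(|\xi_t|/K)^{1/\theta}$, so $\tilde\xi_t$ is conditionally $K'$-sub-Gaussian. The conditional moment generating function of $\tilde\xi_t-\mu_t$ at $\lambda$ is therefore at most $\exp(C\lambda^2K'^2)$ (Vershynin, 2018, Prop. 2.5.2 and Lemma 2.6.8). Iterating this bound and applying Chernoff's inequality gives, w.p. $\ge1-2e^{-\ell}$,
$$\Big|\sum\eta_t(\tilde\xi_t-\mu_t)\Big|\le CK'\Big(\ell\sum\eta_t^2\Big)^{1/2}\le CK\ell^\theta\Big(\sum\eta_t^2\Big)^{1/2}.$$
The failure probabilities, summed over coordinates and pairs $m<n$, total at most $\sum_n\delta/(2n^2)\le\delta$. Since $\ell\le C\log((n+2)/\delta)$, the lemma follows. ∎

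## Appendix B. Projected SGD and Momentum

For a constant step-size, the proofs of (14), (15), and Theorem 9 use only three facts: $f$ is Lipschitz, the path lies in a definable conservative set with $\|v\|\le C\sigma_n$, and (17) holds. On the event of Lemma 2, we also have $\|g_t\|\le C\sigma_{t+1}$. This gives two extensions.

**Projections.** Madden et al. (2024) ask for an analysis of non-convex projected SGD. Davis and Drusvyatskiy (2019) treat convex constraints and weakly convex objectives. We allow any closed definable set $X$, convex or not. Let $x_0\in X$, and let $x_{t+1}$ be a measurably chosen nearest point of $X$ to $x_t-\eta g_t$. Set $\nu_0=0$ and
$$\nu_{t+1}=(x_t-\eta g_t-x_{t+1})/\eta.$$
Then $\|\nu_{t+1}\|\le\|g_t\|$, and $\nu_t$ lies in the proximal normal cone $N_X(x_t)$. Proximal normals are orthogonal to the velocity of any $C^1$ curve in $X$ defined on an open interval. So
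$$\{(x,f(x),v+\nu)\mid x\in X,\ v\in D(x),\ \nu\in N_X(x)\}$$
is a definable conservative set.

The iteration has our form with $v_t+\nu_t$ in place of $v_t$ and $e_t+\nu_t-\nu_{t+1}$ in place of $e_t$. The added noise telescopes, so (17) still holds. Hence (14), (15), and Theorem 9 hold with $D+N_X$ in place of $D$, and with $C$ also depending on $X$.

**Momentum.** Let $x_{t+1}=x_t-\eta m_t$, where $m_t=\beta m_{t-1}+(1-\beta)g_t$, $m_{-1}=0$, and $\beta\in[0,1)$. This iteration has our form with noise $e_t+\frac\beta{1-\beta}(m_t-m_{t-1})$. The added term again telescopes, and $\|m_t\|\le C\sigma_{t+1}$. So the same three results hold, with $C$ also depending on $\beta$.
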